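\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\ci}[3]{#1\perp\!\!\!\perp_{Q}#2\mid #3}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title[Full-support optimizers of unique information]{Full-Support Optimizers of Unique Information:\\ A Proof by Points and Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Information decomposition, unique information, conditional independence}
\subjclass[2020]{94A15; 94A17}

\begin{document}

\begin{abstract}
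Rauh, Sch\"unemann and Jost proved that if $T$ is binary and the optimization
problem defining the unique information $UI(T:X\setminus Y)$ of finite random
variables has a solution with full support, then this solution makes $T$
independent of $X$ given $Y$, or of $Y$ given $X$. We give a short proof, which
uses only Lagrange multipliers and the fact that two points determine a line.
For binary $T$ and restricted support, we determine exactly when the conclusion
holds for an optimizer in the relative interior of the domain. For arbitrary
finite $T$, the same multipliers give the dimension of the set of optimizers,
provided that one of them has full support.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

The unique information of Bertschinger et al.~\cite{BROJA} measures what a
random variable $X$ reveals about a target $T$ that a second variable $Y$ does
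not. Suppose that $T,X,Y$ take values in finite sets $\Tcal,\Xcal,\Ycal$ and
have joint distribution $P$. Write $\Delta_P$ for the polytope of distributions
that agree with $P$ on $(T,X)$ and on $(T,Y)$. The definition is
\[
  UI(T:X\setminus Y)=\min_{Q\in\Delta_P}I_Q(T:X|Y)
  =H(T|Y)-\max_{Q\in\Delta_P}H_Q(T|X,Y).
\]
We call a maximizer of $H_Q(T|X,Y)$ on $\Delta_P$ an \emph{optimizer}.

Rauh, Sch\"unemann and Jost~\cite{RSJ} investigated the support and the
uniqueness of optimizers. Their main structural result
\cite[Theorem~4.1]{RSJ} says that, for binary $T$, an optimizer with full
support satisfies one of two conditional independence statements, so that one
of the two unique informations vanishes. Their proof, the only one we know of
in the literature, fixes a cell of $\Xcal\times\Ycal$ and solves a system of
polynomial equations on each rectangle with a corner at that cell. This leaves
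two alternatives per rectangle. A combinatorial analysis of the sets on which
the alternatives hold then shows that one of them holds everywhere.

Both stages can be dropped. The first order conditions at a full-support
optimizer say that $Q(t|x,y)=v_t(x)w_t(y)$. For binary $T$, summing over $t$
shows that each of the points $v(x)\in\Rb^2$ lies on each of the lines
$\{z:z\cdot w(y)=1\}$. So there is only one point or only one line, and these
are the two independence statements.

The ingredients are known. The critical equations appear in the appendix
of~\cite{BROJA}. Their form with multipliers is due to Makkeh, Theis and
Vicente \cite[Corollary~3]{MTV}; see also \cite[Proposition~1]{MT}. They are
read as rank-one conditions in \cite[Remark~3.2]{RSJ}, and
\cite[Remark~4.3]{RSJ} relates the failure of the theorem for ternary $T$ to
sums of rank-one matrices. Our step with points and lines is a form of the
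classical fact that two rank-one matrices whose sum has rank one share their
row space or their column space; see Lovitz and Petrov~\cite{LP} for much more
general results of this kind. What we contribute is the observation that this
step gives the whole theorem at once. No result from these papers is assumed
below. In a different direction, Huang~\cite{Huang} extends results
of~\cite{RSJ} to binary $X,Y$ and larger $\Tcal$.

\subsection*{Summary of results and outline}

Section~\ref{sec:domain} derives the factorization for optimizers in the
relative interior of $\Delta_P$ (Lemma~\ref{lem:factor}).

Section~\ref{sec:uniqueness} computes the dimension of the set of optimizers
when one of them has full support. The cardinality criteria for non-uniqueness
in~\cite{RSJ} are special cases.

Section~\ref{sec:binary} treats binary $T$. It proves the main theorem
(Theorem~\ref{thm:main}) and settles the case of interior optimizers with
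restricted support. The proof of the main theorem consists of
Lemma~\ref{lem:factor} and one further paragraph. It does not use
Section~\ref{sec:uniqueness}.

Section~\ref{sec:examples} illustrates the role of the cardinalities, and
Section~\ref{sec:conclusions} concludes.

\section{The interior of the domain \texorpdfstring{$\Delta_P$}{Delta-P}}
\label{sec:domain}

Logarithms are natural, and states of $T$, $X$ or $Y$ that have probability
zero are discarded. Put
\[
  \Xcal_t=\{x:P(t,x)>0\},\qquad \Ycal_t=\{y:P(t,y)>0\},
\]
and let $S=\{(t,x,y):x\in\Xcal_t,\ y\in\Ycal_t\}$. Every element of $\Delta_P$
vanishes outside $S$, and the element $P(t,x)P(t,y)/P(t)$ is positive on $S$.
Hence the relative interior of $\Delta_P$ consists of the elements that are
positive on $S$. In particular, the hypothesis of \cite[Theorem~4.1]{RSJ},
that $\Delta_P$ has full support and $Q$ is an interior point, just says that
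$Q$ has \emph{full support}: $Q(t,x,y)>0$ for all $t,x,y$.

\begin{lemma}
\label{lem:factor}
Let $Q$ be an optimizer in the relative interior of $\Delta_P$. There are
non-negative vectors $v(x),w(y)\in\Rb^{\Tcal}$, for $x\in\Xcal$ and
$y\in\Ycal$, such that
\begin{equation}
\label{eq:factor}
  Q(t|x,y)=v_t(x)\,w_t(y)\qquad\text{whenever }Q(x,y)>0.
\end{equation}
\end{lemma}

\begin{proof}
As a function of the coordinates indexed by $S$,
\[
  H_Q(T|X,Y)=\sum_{x,y}Q(x,y)\log Q(x,y)-\sum_{t,x,y}Q(t,x,y)\log Q(t,x,y)
\]
is smooth near $Q$, with partial derivatives $-\log Q(t|x,y)$. The only active
constraints are the linear equations that fix the sums $Q(t,x)$ and $Q(t,y)$.
So there are Lagrange multipliers with
\[
  \log Q(t|x,y)=\lambda_t(x)+\mu_t(y)\qquad\text{on }S.
\]
Take $v_t=e^{\lambda_t}$ on $\Xcal_t$ and $w_t=e^{\mu_t}$ on $\Ycal_t$, and
extend both by zero.
\end{proof}

\section{Uniqueness of an optimum with full support}
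\label{sec:uniqueness}

In this section $|\Tcal|$ is arbitrary. For an optimizer $Q$ with full
support, the vectors $v(x)$ and $w(y)$ are the rows of matrices
$V\in\Rb^{\Xcal\times\Tcal}$ and $W\in\Rb^{\Ycal\times\Tcal}$ with positive
entries. Let $r=\rank V$ and $s=\rank W$. These numbers depend only on $Q$:
by~\eqref{eq:factor}, $r$ is the rank of $(Q(t|x,y))_{x,t}$ for any fixed $y$,
and $s$ is the rank of $(Q(t|x,y))_{y,t}$ for any fixed $x$.

The proof of \cite[Theorem~3.6]{RSJ} constructs one perturbation of $Q(X,Y)$
that preserves optimality. The next theorem counts all such perturbations.

\begin{thm}
\label{thm:dimension}
If $Q$ is an optimizer with full support, then the optimizers form a polytope
of dimension $(|\Xcal|-r)(|\Ycal|-s)$.
\end{thm}

\begin{proof}
Let $R\in\Delta_P$. The function $\log Q(t|x,y)=\log v_t(x)+\log w_t(y)$ has
the same expectation under $R$ as under $Q$. Therefore
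\begin{equation}
\label{eq:gap}
  H_Q(T|X,Y)-H_R(T|X,Y)
  =\sum_{x,y:\,R(x,y)>0}R(x,y)\,D\big(R(\cdot|x,y)\,\big\|\,Q(\cdot|x,y)\big),
\end{equation}
where $D$ is the Kullback--Leibler divergence. Thus the optimizers are the
elements of $\Delta_P$ of the form
\[
  R(t,x,y)=\big(Q(x,y)+E(x,y)\big)\,v_t(x)\,w_t(y),
  \qquad E\in\Rb^{\Xcal\times\Ycal}.
\]
The map $E\mapsto R$ is affine and injective, and $R$ is non-negative for all
$E$ near zero. After cancelling the positive factors $v_t(x)$ and $w_t(y)$,
respectively, the two marginal constraints read $EW=0$ and $V^{\top}E=0$. Their
solutions are the linear maps from $\Rb^{\Ycal}/\im W$ to $\ker V^{\top}$,
which form a space of dimension $(|\Ycal|-s)(|\Xcal|-r)$.
\end{proof}

\begin{cor}[{\cite[Theorems~3.6 and~3.7]{RSJ}}]
\label{cor:nonunique}
An optimizer with full support is not the only optimizer if
\begin{enumerate}
\item $|\Tcal|<\min\{|\Xcal|,|\Ycal|\}$, or
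\item $UI(T:X\setminus Y)=0$, $|\Xcal|\ge2$ and $|\Tcal|<|\Ycal|$.
\end{enumerate}
\end{cor}

\begin{proof}
Always $r,s\le|\Tcal|$. In case (2), $Q(t|x,y)$ does not depend on $x$, so
$r=1$. In both cases the dimension in Theorem~\ref{thm:dimension} is positive.
\end{proof}

The condition $|\Xcal|\ge2$ appears in the proof of \cite[Theorem~3.7]{RSJ}
rather than in its statement. Without it, $\Delta_P$ is a single point.

\section{The case of a binary target}
\label{sec:binary}

\subsection{Optimizers with full support}

We write $\ci TXY$ if $T$ and $X$ are independent given $Y$ under $Q$.
Equivalently, for all $t$ and $y$, the value $Q(t|x,y)$ is the same for all
$x$ with $Q(x,y)>0$.

\begin{thm}[{\cite[Theorem~4.1]{RSJ}}]
\label{thm:main}
Let $\Tcal=\{0,1\}$, and let $Q$ be an optimizer with full support. Then
$\ci TXY$ or $\ci TYX$. Consequently, $UI(T:X\setminus Y)=0$ or
$UI(T:Y\setminus X)=0$.
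\end{thm}

\begin{proof}
Summing~\eqref{eq:factor} over $t$ gives
\[
  v(x)\cdot w(y)=1\qquad\text{for all }x,y.
\]
So every point $v(x)$ lies on every line $L_y=\{z\in\Rb^2:z\cdot w(y)=1\}$. If
the points $v(x)$ all coincide, then~\eqref{eq:factor} does not depend on $x$,
and $\ci TXY$. Otherwise all lines $L_y$ pass through the same two distinct
points, so they coincide. A line has at most one equation with right-hand side
$1$, so the vectors $w(y)$ coincide too. Then~\eqref{eq:factor} does not depend
on $y$, and $\ci TYX$. Finally,
$0\le UI(T:X\setminus Y)\le I_Q(T:X|Y)$, and likewise with $X$ and $Y$
exchanged, which gives the last assertion.
\end{proof}

\begin{remark}
\label{rem:rankone}
The argument needs only that $Q\in\Delta_P$ satisfies~\eqref{eq:factor} at
every pair $(x,y)$. It therefore applies whenever both matrices
$(Q(t|x,y))_{x,y}$ are defined and have rank one, which is the extension noted
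in \cite[Remark~4.2]{RSJ}.
\end{remark}

\subsection{Interior optimizers with restricted support}

Restricted support requires no further differentiation. Part (2) of the next
theorem is \cite[Theorem~4.7]{RSJ}.

\begin{thm}
\label{thm:restricted}
Let $\Tcal=\{0,1\}$, and let $Q$ be an optimizer in the relative interior
of~$\Delta_P$.
\begin{enumerate}
\item At least one of $\ci TXY$ and $\ci TYX$ holds if and only if at least
one of the following holds:
\begin{enumerate}
\item $(\Xcal_0\times\Ycal_0)\cup(\Xcal_1\times\Ycal_1)=\Xcal\times\Ycal$;
\item $\Xcal_0\cap\Xcal_1=\emptyset$ or $\Ycal_0\cap\Ycal_1=\emptyset$.
\end{enumerate}
\item If $\Xcal_0=\Xcal_1$ and $\Ycal_0\ne\Ycal_1$, then $\ci TXY$. The same
is true with the roles of $X$ and $Y$ exchanged.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Condition (a) says that $Q(x,y)>0$ for all $x,y$, and then the proof of
Theorem~\ref{thm:main} applies unchanged. Under (b), $T$ is a function of $X$
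or a function of $Y$, which gives $\ci TYX$ or $\ci TXY$, respectively.

Suppose that (a) and (b) both fail. Choose $x\in\Xcal_0\cap\Xcal_1$,
$y\in\Ycal_0\cap\Ycal_1$ and a pair $(x',y')$ with $Q(x',y')=0$. Label the
states of $T$ so that $x'\in\Xcal_0$. Then $y'\notin\Ycal_0$, hence
$y'\in\Ycal_1$, hence $x'\notin\Xcal_1$. The pairs $(x,y')$, $(x,y)$ and
$(x',y)$ have positive probability, and
\[
  0=Q(0|x,y')<Q(0|x,y)<Q(0|x',y)=1.
\]
So neither independence statement holds.

(2) Here $\Xcal_0=\Xcal_1=\Xcal$, so (a) holds. Choose $t$, $y\notin\Ycal_t$
and $y'\in\Ycal_t$. Then $Q(t|x,y)=0<Q(t|x,y')$ for every $x$. This excludes
$\ci TYX$, so (1) gives $\ci TXY$.
\end{proof}

\begin{remark}
If $X$ and $Y$ are binary too, the failure of (a) and (b) forces
$\Xcal_1=\{x\}$ and $\Ycal_0=\{y\}$ in the notation of the proof. Hence an
interior optimizer satisfies one of the two independence statements unless
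$H(X|T=t)=H(Y|T=1-t)=0$ for some $t$. This is \cite[Theorem~5.1]{RSJ}.
\end{remark}

\section{Examples}
\label{sec:examples}

\begin{example}[Two points do not determine a plane]
Theorem~\ref{thm:main} is known to fail for ternary $T$
\cite[Example~6.1]{RSJ}. In the proof above, the lines would become planes in
$\Rb^3$, and distinct planes can share two points. For instance,
\[
  v(0)=(1,1,1),\quad v(1)=(\tfrac12,\tfrac32,1),\quad
  w(0)=(\tfrac13,\tfrac13,\tfrac13),\quad w(1)=(\tfrac14,\tfrac14,\tfrac12)
\]
satisfy $v(x)\cdot w(y)=1$ for all $x,y\in\{0,1\}$. So
$P(t,x,y)=\frac14v_t(x)w_t(y)$ is a distribution with full support whose
conditional $P(t|x,y)$ depends on both $x$ and $y$. The derivation
of~\eqref{eq:gap} uses only the factorization, so $P$ is an optimizer. Since
$r=s=2$, it is the only one.
\end{example}

\begin{example}[Which alphabet must be large]
Let $T$ be a uniform bit, let $Y$ be a copy of $T$ that is flipped with
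probability $\frac14$, and let $X$ be uniform on three states and independent
of $(T,Y)$. Then $P$ has full support and $I_P(T:X|Y)=0$, so $P$ is an
optimizer. It is the only one, because $s=2=|\Ycal|$. Thus in
Corollary~\ref{cor:nonunique}(2) it is $\Ycal$ that must be larger than
$\Tcal$. This agrees with the second formulation of \cite[Theorem~4.5]{RSJ},
in terms of $UI$. In the two numbered items of that theorem, $|\Xcal|$ and
$|\Ycal|$ should be interchanged.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

At an optimizer with full support, the conditional distribution of the target
factors as $v_t(x)w_t(y)$. For binary $T$, the fact that this product sums to
one already forces one factor to be constant, and this is the theorem of Rauh,
Sch\"unemann and Jost. For any finite $T$, the ranks of the two factors
determine the dimension of the set of optimizers. All of our results assume an
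optimizer in the relative interior of $\Delta_P$. We have not revisited the
results of~\cite{RSJ} that do without this assumption, or their explicit
formulas for three binary variables.

\end{document}
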